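# The Schmidt number of random diagonal covariant quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nechita and Park defined random covariant channels on $\mathcal M_d(\mathbb C)$ by twirling a Haar-random Stinespring channel with environment dimension $s$. For diagonal unitary (DUC) and diagonal orthogonal (DOC) covariance, they proved that these channels are asymptotically entanglement breaking when $s\gtrsim d^{2+\varepsilon}$, but not when $s$ is fixed. We determine how small $s$ can be when "entanglement breaking" is relaxed to a bound on the Schmidt number. For fixed $s$, the Schmidt number is almost surely $d^{1/(s+1)+o(1)}$ in the DUC case and $d^{1/s+o(1)}$ in the DOC case. For $\log\log d\ll s\ll\log d$, it is asymptotic to $\pi d^{1/(s+1)}$ and $\pi d^{1/s}$, respectively. It stays bounded exactly when $s\gtrsim\log d$. We also show that two arbitrarily correlated random DOC channels compose, asymptotically, to an entanglement breaking channel whenever one of the two environment dimensions is at least $2$.

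**Contents**

1. Introduction
2. Random covariant channels and their Schmidt number
3. Upper bound for random DUC and DOC channels
4. Lower bound for random DUC and DOC channels
5. Compositions of random DOC channels with small environments

Appendix A. Proofs of the technical results

## 1. Introduction

The *Schmidt number* $\operatorname{SN}(\Phi)$ of a quantum channel is the least $k$ for which $\Phi$ has Kraus operators of rank at most $k$ [TH00, CK06]. It is the largest dimension of entanglement that can survive the channel, and it equals $1$ exactly for entanglement breaking (EB) channels.

Two settings make this quantity accessible. One is symmetry: Schmidt numbers are known for the standard unitary, orthogonal and symplectic invariant families [TH00, PY23, Par26], which have at most two parameters. The other is randomness: without symmetry, the Schmidt number is typically linear in the dimension, and this can happen even for states with positive partial transpose (PPT) [SWZ11, HLLM18].

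Nechita and Park [NP24] combined the two settings. They draw a Haar isometry $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^s$ and average the channel $X\mapsto\operatorname{Tr}_s(VXV^*)$ over a group. The diagonal groups give three models with order $d^2$ parameters:

- diagonal unitary covariant channels $\Phi_{\mathsf{DUC}}$;
- conjugate diagonal unitary covariant channels $\Phi_{\mathsf{CDUC}}$;
- diagonal orthogonal covariant channels $\Phi_{\mathsf{DOC}}$.

In terms of Schmidt numbers, [NP24, Theorem A] gives $\operatorname{SN}=1$ for $s\gtrsim d^{2+\varepsilon}$. It gives $\operatorname{SN}\ge2$ in the regimes where the PPT property fails, which include fixed $s$. To our knowledge, no lower bound beyond $2$ was known for these models.

We make two contributions.

- *Entanglement dimension.* We prove lower bounds on the Schmidt number that are polynomial in $d$ for fixed $s$, and upper bounds with the same exponents.
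- *Compositions.* We remove the growth assumption on the environments from the PPT$^2$ theorem for random DOC channels in [NP24], except when both environments have dimension $1$.

The table lists the almost sure behavior of the Schmidt number as $d\to\infty$. Its first row is elementary.

| Symmetry | $s$ fixed | $\log\log d\ll s\ll\log d$ | $s\gtrsim\log d$ |
|---|---|---|---|
| CDUC | $\le 2$ | $\le2$ | $\le2$ |
| DUC | $d^{1/(s+1)+o(1)}$ | $(\pi+o(1))\,d^{1/(s+1)}$ | $O(1)$ |
| DOC | $d^{1/s+o(1)}$ | $(\pi+o(1))\,d^{1/s}$ | $O(1)$ |

The other two rows come from one estimate that is uniform in $s$; see Theorems 3.3 and 4.2.

**Theorem A.** *Let $\Phi$ be a random DUC or DOC channel with parameters $(d,s)$. Put $r=s+1$ in the DUC case and $r=s$ in the DOC case. For every $\eta\in(0,1)$ there is a constant $K$ such that, for all $d\ge K$ and all $s\ge1$, with probability at least $1-d^{-2}$,*
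$$(\pi-\eta)\left(\frac{d}{K\log^5d}\right)^{1/r}-K\ \le\ \operatorname{SN}(\Phi)\ \le\ (\pi+\eta)(Kd)^{1/r}+K. \tag{1}$$
*In particular, the following statements hold almost surely as $d\to\infty$, with $s=s(d)$.*

1. *If $s$ is fixed, then $\operatorname{SN}(\Phi)=d^{1/r+o(1)}$.*
2. *If $s/\log\log d\to\infty$ and $s/\log d\to0$, then $\operatorname{SN}(\Phi)/d^{1/r}\to\pi$.*
3. *$\operatorname{SN}(\Phi)$ is bounded if and only if $\liminf s/\log d>0$.*
4. *Let $k=k(d)\to\infty$ with $k=d^{o(1)}$, and fix $\varepsilon\in(0,1)$. If $s\ge(1+\varepsilon)\frac{\log d}{\log k}$, then eventually $\operatorname{SN}(\Phi)\le k$. If $s\le(1-\varepsilon)\frac{\log d}{\log k}$, then eventually $\operatorname{SN}(\Phi)>k$.*

The exponent has a short heuristic explanation. A matrix of rank $k$ with diagonal entries of order one has entries of mean square at least of order $1/k$. The Choi matrix of $\Phi$ contains a $2\times2$ block for each pair of indices. After normalization, this block has an eigenvalue below $1/k$ with probability roughly $k^{1-r}$. Each index therefore has about $dk^{1-r}$ partners at which the Kraus operators must be unusually small. If this number is well below $k$, a graph coloring satisfies all the constraints. If it is well above $k$, we show that no matrix of rank $k$ does. The balance is at $k^r=d$.

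The lower bound rests on an approximate version of the minrank problem for random graphs (Proposition 4.1). The exact problem, in which prescribed entries must vanish, was solved up to constants in [GRW18, ABG+20]. Their counting of zero patterns does not apply here, because our entries are only small on average. We borrow from [GRW18] the idea of passing to a regular principal submatrix. We combine it with a sampling estimate of the type used in max-norm matrix completion [SS05, FS11].

Our second result concerns compositions. The PPT$^2$ conjecture fails in general, even for DOC channels; see [GNP26] for an account. For random DOC channels, [NP24, Theorem B] shows that the composition is EB if both environment dimensions grow polynomially in $d$. No growth is needed; see Theorem 5.1.

**Theorem B.** *Let $\Phi_1,\Phi_2$ be random DOC channels with parameters $(d,s_1)$ and $(d,s_2)$, with an arbitrary joint distribution. If $\max(s_1,s_2)\ge2$, then almost surely $\Phi_1\circ\Phi_2$ is entanglement breaking for all large $d$.*

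For example, at $s=2$ a random DOC channel has Schmidt number $d^{1/2+o(1)}$, while its square has Schmidt number $1$.

These results have three limitations. For bounded $s$, the two sides of (1) differ by a power of $\log d$. Because of the additive constant, (1) does not locate the EB threshold itself. Finally, we do not settle the case $s_1=s_2=1$ of Theorem B.

Section 2 describes the models and compares them with Gaussian arrays. Sections 3 and 4 prove the two halves of Theorem A, and Section 5 proves Theorem B. The technical proofs are in Appendix A.

## 2. Random covariant channels and their Schmidt number

Logarithms are natural unless a base is shown. For a matrix $M$, we write $\|M\|$, $\|M\|_2$ and $\|M\|_1$ for its operator, Hilbert–Schmidt and trace norms, and $\mathring M$ for its off-diagonal part.

### 2.1. The Schmidt number

For $M\in\mathcal M_d(\mathbb C)$ put $|M\rangle=\sum_{i,j}M_{ij}|ij\rangle$. The Schmidt number of a positive semidefinite bipartite matrix $J$ is the least $k$ such that $J$ is a sum of terms $|M\rangle\langle M|$ with $\operatorname{rank}M\le k$. These sums form a closed convex cone. Hence $\operatorname{SN}(J)\le k$ if and only if
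$$J=\mathbb E\,|M\rangle\langle M|\quad\text{for some random matrix }M\text{ of rank at most }k. \tag{2}$$
The Schmidt number of a channel is that of its Choi matrix $J(\Phi)=\sum_{i,j}\Phi(|i\rangle\langle j|)\otimes|i\rangle\langle j|$.

### 2.2. Random diagonal covariant channels

A DOC map is described by three matrices $A,B,C$ with a common diagonal [SN21]. Its Choi matrix is
$$J_{A,B,C}=B\oplus\bigoplus_{i<j}Q_{ij},\qquad Q_{ij}=\begin{pmatrix}A_{ij}&C_{ij}\\ C_{ji}&A_{ji}\end{pmatrix}. \tag{3}$$
Here $B$ acts on the span of the vectors $|ii\rangle$, and $Q_{ij}$ acts on the span of $|ij\rangle,|ji\rangle$. Partial transposition exchanges $B$ and $C$. We write $\lambda_{ij}=\lambda_{ji}$ for the smallest eigenvalue of $Q_{ij}$.

To an array $Y=(Y_{ij})$ of vectors in $\mathbb C^s$ we associate the triple
$$A_{ij}=\|Y_{ij}\|^2,\qquad B_{ij}=\sum_{a=1}^sY^a_{ii}\overline{Y^a_{jj}},\qquad C_{ij}=\sum_{a=1}^sY^a_{ij}\overline{Y^a_{ji}}.$$
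In the DOC case, let $J(Y)$ be the matrix (3). In the DUC case, define $J(Y)$ in the same way after erasing $\mathring C$.

Let $V_{ij}\in\mathbb C^s$ be the $i$-th block of the $j$-th column of the Haar isometry $V$, and put $\xi_{ij}=\sqrt d\,V_{ij}$. By [NP24, Section 5], the random DUC and DOC channels are given by
$$d\,J(\Phi)=J(\xi).$$
The CDUC channel is obtained by erasing $\mathring B$ instead. Every vector in the span of $|ij\rangle,|ji\rangle$ has Schmidt rank at most $2$, so $\operatorname{SN}(\Phi_{\mathsf{CDUC}})\le2$.

By (2), neither restricting $Y$ to a principal subarray nor rescaling its columns can increase $\operatorname{SN}(J(Y))$. From now on we treat the DUC and DOC cases together, with $r$ as in Theorem A.

### 2.3. Comparison with Gaussian arrays

The letter $\gamma$ denotes a centered complex Gaussian vector in $\mathbb C^s$ with covariance $I_s/s$. For $|\varrho|\le1$ put
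$$\omega(\varrho)=\frac\pi4+\Big(1-\frac\pi4\Big)|\varrho|^2.$$

**Lemma 2.1.** *Let $\gamma,\gamma'$ be independent. Let $\lambda$ be the smallest eigenvalue of the block $Q_{ij}$ built from $(Y_{ij},Y_{ji})=(\gamma,\gamma')$.*

1. *If $r\ge2$ and $u>0$, then $\mathbb P(\lambda\le u)\le3s(eu)^{r-1}$.*
2. *If $0<u\le1$, then $\mathbb P(\lambda\le u,\ \|\gamma\|\le2,\ \|\gamma'\|\le2)\ge\frac{1}{4\sqrt s}e^{-su}(eu)^{r-1}$.*
3. *We have $\mathbb E\|\gamma\|^{2(r-1)}\le(4/e)^{r-1}$ and $\mathbb P(2\le\|\gamma\|^2\le4)\ge\frac1{15\sqrt s}(2/e)^s$.*
4. *For a unit vector $v$, we have $\mathbb E\,\omega\big(\langle v,\gamma\rangle/\|\gamma\|\big)^{r-1}\le2(\pi/4)^{r-1}$.*

*Proof.* See Appendix A.1. ∎

The upper bound involves only small corners of $V$, whose law is dominated by a Gaussian one.

**Proposition 2.2.** *Let $I\subset[d]$ have size $\ell\le d/4$. The law of $(\xi_{ij})_{i,j\in I}$ is at most $\exp(4s\ell^3/d)$ times the law of $(\sigma\gamma_{ij})_{i,j\in I}$. Here the $\gamma_{ij}$ are independent copies of $\gamma$, and $\sigma\ge1$ is deterministic.*

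*Proof.* See Appendix A.2. ∎

The lower bound needs a corner of nearly full size. It also depends on very small eigenvalues, which an approximation of the entries would not preserve. We therefore use a coupling in which a random set of entries is exactly Gaussian, up to a rescaling of the columns.

**Proposition 2.3.** *Fix $\delta\in(0,1)$, let $d$ be large in terms of $\delta$, and put $n=\lfloor10^{-5}\delta^2d/\log d\rfloor$. For $i,j\le n$, take copies $\gamma_{ij}$ of $\gamma$ and Bernoulli variables $\beta_{ij}$ of mean $e^{-\delta s}$, all independent. Call $(i,j)$* visible *if $\beta_{ij}=1$ and $\|\gamma_{ij}\|\le2$.*

*These variables can be coupled with $V$ so that the following holds with probability at least $1-d^{-3}$. Some rescaling $Y$ of the columns of $(\xi_{ij})_{i,j\le n}$ satisfies*
$$Y_{ij}=\gamma_{ij}\ \text{ for all visible }(i,j),\qquad\sum_{i,j\le n}\|Y_{ij}\|^2\le d^6.$$

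*Proof.* See Appendix A.2. ∎

## 3. Upper bound for random DUC and DOC channels

We build Kraus operators from a Gaussian vector and a coloring of the indices. For $B\ge0$ put $\omega_{ij}=\omega(B_{ij}/\sqrt{B_{ii}B_{jj}})$, with $\omega_{ij}=1$ if $B_{ii}B_{jj}=0$. The case $k=1$ of the next lemma is close to the separable decompositions of correlation matrices in [SN21].

**Lemma 3.1.** *Let $B\ge0$, and let $c:[d]\to[k]$ be a random coloring. There are numbers*
$$0\le\sigma_{ij}\le\omega_{ij}\sqrt{B_{ii}B_{jj}}\ \mathbb P(c(i)=c(j))$$
*such that $B\oplus\bigoplus_{i<j}\sigma_{ij}I_2$ has Schmidt number at most $k$.*

*Proof.* Take a centered complex Gaussian vector $x$ with covariance $B$ and uniform phases $u_1,\dots,u_d$, all independent of one another and of $c$. Choose square roots $y_i^2=x_i$ and set
$$M_{ij}=u_iy_i\,\overline{u_j}y_j\,\mathbf 1_{c(i)=c(j)}.$$
This matrix has rank at most $k$ and diagonal $x$. Averaging over the phases shows that $\mathbb E|M\rangle\langle M|$ has the stated form, with $\sigma_{ij}=\mathbb E|x_ix_j|\,\mathbb P(c(i)=c(j))$.

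For standard complex Gaussians $g,g'$ with correlation $\varrho$, we have the classical formula
$$\mathbb E|gg'|=\tfrac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;|\varrho|^2).$$
This series has nonnegative coefficients, so it is convex in $|\varrho|^2$. Its values at $0$ and $1$ are $\pi/4$ and $1$. It is therefore at most $\omega(\varrho)$. ∎

**Proposition 3.2.** *Let $J\ge0$ have the form (3), and let $L,D\ge1$ be integers. Suppose that for each $j$, fewer than $D$ indices $i\ne j$ satisfy*
$$L\lambda_{ij}<\omega_{ij}B_{ii}. \tag{4}$$
*Then $\operatorname{SN}(J)\le L+D$.*

*Proof.* Order the indices so that $B_{ii}$ is nonincreasing, and color them in this order with $L+D$ colors. Give $j$ a uniformly random color among those not used by an earlier $i$ satisfying (4). At least $L$ colors are always available.

Apply Lemma 3.1, and let $i$ precede $j$. If (4) holds, then $\sigma_{ij}=0$. Otherwise $\sigma_{ij}\le\omega_{ij}B_{ii}/L\le\lambda_{ij}$. The remaining blocks $Q_{ij}-\sigma_{ij}I_2$ are thus positive semidefinite. Each has Schmidt number at most $2\le L+D$. ∎

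**Theorem 3.3.** *For every $\eta>0$ there is $K$ such that, for all $d\ge K$ and $s\ge1$, a random DUC or DOC channel satisfies*
$$\mathbb P\big(\operatorname{SN}(\Phi)>(\pi+\eta)(Kd)^{1/r}+K\big)\le d^{-3}.$$

*Proof.* The case $r=1$ follows from $\operatorname{SN}(\Phi)\le d$, so let $r\ge2$. Fix $\delta\in(0,10^{-3}]$. Choose $K_1\ge1$ such that $\delta(\delta x+K_1)\ge4\log x$ for all $x\ge1$. For a constant $K_2\ge1$ chosen below, put
$$D=\lceil\delta d^{1/r}+K_1\rceil,\qquad L=\lceil\pi e^{4\delta}(K_2d)^{1/r}\rceil.$$
Then $\delta rD\ge4\log d$. For large $d$ we also have $D\le2\delta\sqrt d$.

First consider an independent Gaussian array, and condition on $\gamma_{jj}$. The events (4) for different $i$ are then independent. For each $i$, the variables $\lambda_{ij}$, $B_{ii}$ and $\omega_{ij}$ are also independent. By Lemma 2.1, each event has probability at most
$$p_0=3s\Big(\frac eL\Big)^{r-1}\Big(\frac4e\Big)^{r-1}\cdot2\Big(\frac\pi4\Big)^{r-1}=6s\Big(\frac\pi L\Big)^{r-1}.$$
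If $K_2$ is large in terms of $\delta$, then for all $r\ge2$,
$$\frac{edp_0}{D}\le\frac{6es}{\delta}\,e^{-4\delta(r-1)}K_2^{-1/2}\le e^{-2\delta r}.$$

Condition (4) is unchanged when the whole array is multiplied by a scalar. Proposition 2.2, applied to $D+1$ indices, therefore transfers the estimate to $\xi$ at the cost of a factor
$$\exp(32sD^3/d)\le\exp(128\delta^2sD)\le e^{\delta rD}.$$
Take a union bound over $j$ and over sets of $D$ other indices. The hypothesis of Proposition 3.2 fails with probability at most
$$d\,e^{\delta rD}(edp_0/D)^D\le d\,e^{-\delta rD}\le d^{-3}.$$
Finally, $L+D\le(\pi e^{4\delta}+\delta)(K_2d)^{1/r}+K_1+2$. Taking $\delta$ small proves the theorem. ∎

**Remark 3.4.** Proposition 3.2 also shows that a large Schmidt number in these models is sensitive to noise. Mixing $\Phi$ with the completely depolarizing channel at weight $\nu$ makes all the normalized eigenvalues $\lambda_{ij}$ at least $\nu$. By estimate (12) below, $\max_iB_{ii}=O(\log d)$ with high probability. The mixture then has Schmidt number $O(\nu^{-1}\log d)$.

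## 4. Lower bound for random DUC and DOC channels

We first state that a matrix of low rank with a large diagonal cannot be small along a random graph.

For a pair $f=\{i<j\}\subset[m]$ and $M\in\mathcal M_m(\mathbb C)$, write $M_f=(M_{ij},M_{ji})\in\mathbb C^2$. Let $(z_f)$ be independent random vectors in $\mathbb C^2$ such that, for some $p\in(0,1]$,
$$\|z_f\|\in\{0,1\},\qquad\mathbb E\,z_fz_f^*=\frac p2I_2. \tag{5}$$
The pairs with $z_f\ne0$ form a random graph of density $p$, and each edge carries a direction. Define
$$\mathcal E(M)=\frac2p\sum_f|\langle z_f,M_f\rangle|^2.$$
For fixed $M$, its mean is $\|\mathring M\|_2^2$.

**Proposition 4.1.** *There is an absolute constant $K_*$ with the following property. Let $m\ge2$ and $0<\tau\le1/10$, and suppose that*
$$pm\ge K_*\tau^{-6}k\log^4m.$$
*With probability at least $1-e^{-m}$, every $M\in\mathcal M_m(\mathbb C)$ of rank at most $k$ satisfies*
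$$\frac{1-8\tau}{k}\min_{|T|\ge(1-\tau)m}\Big(\sum_{i\in T}|M_{ii}|\Big)^2\le\mathcal E(M)+\sum_i|M_{ii}|^2+m^{-20}\|M\|_2^2. \tag{6}$$

*Proof.* See Appendix A.3. ∎

There is no incoherence assumption on $M$. This matters because we have no control over the Kraus operators of a hypothetical decomposition.

**Theorem 4.2.** *For every $\delta\in(0,10^{-3}]$ there are constants $k_0,K_0,d_0$ with the following property. If $d\ge d_0$, $s\ge1$, and the integer $k$ satisfies*
$$k_0\le k\le\pi e^{-25\delta}\Big(\frac d{K_0\log^5d}\Big)^{1/r}, \tag{7}$$
*then a random DUC or DOC channel satisfies $\mathbb P(\operatorname{SN}(\Phi)\le k)\le2d^{-3}$.*

*Proof.* Take $k_0\ge\max(2/\delta,\pi e^{10})$ and $K_0\ge1$. Then (7) forces $s\le r\le\frac1{10}\log d$. Use the coupling of Proposition 2.3, and put
$$\tau=\frac\delta{\sqrt s},\qquad\varepsilon=e^{-20\delta}\frac\pi{2k},\qquad q=\frac{e^{-\delta s}}{15\sqrt s}\Big(\frac2e\Big)^s,\qquad m=\lfloor nq/2\rfloor.$$
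We have $\varepsilon\le\delta$, and $m\ge\sqrt d$ for large $d$.

*Step 1: indices with a large diagonal entry.* Call $i\le n$ *heavy* if $(i,i)$ is visible and $\|\gamma_{ii}\|^2\ge2$. By Lemma 2.1(3), each index is heavy with probability at least $q$. Except with probability $e^{-m/4}$, there are at least $m$ heavy indices. Let $S$ be the first $m$ of them, and condition on $S$.

Let $\Gamma$ be the $m\times s$ matrix with rows $\gamma_{ii}$, $i\in S$. The rows are independent and rotation invariant, with norms in $[\sqrt2,2]$. A coordinate of a uniform unit vector in $\mathbb C^s$ has mean modulus $\mathbb E|\gamma^1|/\mathbb E\|\gamma\|\ge\sqrt{\pi/(4s)}$. Hence $\mathbb E|(\Gamma w)_i|\ge\sqrt{\pi/(2s)}$ for every unit vector $w$.

Apply Hoeffding's inequality on a $\tau$-net of the unit sphere. Except with probability $(3/\tau)^{2s}e^{-m\tau^2/2}$, every unit vector $w$ satisfies
$$\frac1m\sum_{i\in S}|(\Gamma w)_i|\ge\sqrt{\frac{\pi}{2s}}-3\tau.$$
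Deleting $\tau m$ terms lowers the left side by at most $2\tau$. Therefore
$$\sum_{i\in T}|(\Gamma w)_i|\ge(1-4\delta)\,m\sqrt{\frac\pi{2s}}\,\|w\| \tag{8}$$
for all $w\in\mathbb C^s$ and all $T\subset S$ with $|T|\ge(1-\tau)m$. In particular, $\Gamma$ is injective.

*Step 2: pairs with a small eigenvalue.* Call $f=\{i<j\}\subset S$ an *edge* if $(i,j)$ and $(j,i)$ are visible and the block built from $(\gamma_{ij},\gamma_{ji})$ has smallest eigenvalue at most $\varepsilon$. That eigenvalue is almost surely simple. For an edge, let $z_f$ be a corresponding unit eigenvector. For other pairs, put $z_f=0$. These vectors are independent of one another and of the diagonal variables.

Let $p$ be the probability of an edge. The construction is invariant under exchanging $\gamma_{ij}$ and $\gamma_{ji}$, and under changing the sign of one of them. Hence $\mathbb Ez_fz_f^*$ is scalar, and (5) holds.

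By Lemma 2.1(2),
$$p\ge\frac{e^{-3\delta s}}{4\sqrt s}(e\varepsilon)^{r-1}.$$
Since $r-1\in\{s-1,s\}$, the definitions of $m$ and $\varepsilon$, together with (7), give
$$\frac{pm}k\ \ge\ c\,\frac ns\,e^{-24\delta r}\Big(\frac\pi k\Big)^r\ \ge\ c_\delta K_0\frac{e^{\delta r}}s\log^4d.$$
Here $c>0$ is absolute and $c_\delta>0$ depends only on $\delta$.

We have $\tau^{-6}=\delta^{-6}s^3$, and $e^{\delta r}/s^4$ is bounded below. Thus, for $K_0$ large in terms of $\delta$, Proposition 4.1 applies on $S$. Moreover, except with probability $e^{-\delta^2pm^2/6}$, there are at most $(1+\delta)pm^2/2$ edges.

For large $d$, all the exceptional events so far, including failure of the coupling and of (6), have total probability at most $2d^{-3}$. Fix an outcome outside them.

*Step 3: excluding a decomposition of rank $k$.* Suppose that $\operatorname{SN}(\Phi)\le k$. By Section 2.2, there is a random matrix $M$, indexed by $S$ and of rank at most $k$, such that
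$$\mathbb E|M\rangle\langle M|=J\big((Y_{ij})_{i,j\in S}\big).$$
In this step, expectations refer to $M$ only.

The diagonal of $M$ has second moment matrix $\Gamma\Gamma^*$. Since $\Gamma$ is injective, this diagonal equals $\Gamma w$ for a random vector $w$ with $\mathbb Eww^*=I_s$. In particular $\mathbb E\|w\|^2=s$. By (8), the expectation of the left side of (6) is at least
$$(1-8\delta)(1-4\delta)^2\frac{\pi m^2}{2k}\ge(1-16\delta)\frac{\pi m^2}{2k}.$$

For every edge, $\mathbb E|\langle z_f,M_f\rangle|^2=z_f^*Q_fz_f\le\varepsilon$. Consequently,
$$\mathbb E\,\mathcal E(M)\le(1+\delta)\varepsilon m^2\le e^{-19\delta}\frac{\pi m^2}{2k}.$$
The other two terms on the right of (6) have total expectation at most $4m+m^{-20}d^6\le5m$. Since $m/k\ge pm/k\to\infty$ uniformly, this is at most $\delta\pi m^2/(2k)$ for large $d$.

Thus (6) gives $1-17\delta\le e^{-19\delta}$. This is false for $0<\delta\le10^{-3}$. ∎

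*Proof of Theorem A.* The upper bound in (1) is Theorem 3.3. For the lower bound, choose $\delta$ with $\pi e^{-25\delta}\ge\pi-\eta$, and let $k$ be the integer part of the right side of (7). If $k\ge k_0$, apply Theorem 4.2. Otherwise the lower bound is trivial once $K\ge\max(k_0,K_0)$. Statements (1)–(4) follow from the two bounds and the Borel–Cantelli lemma, applied along a sequence $\eta\to0$. ∎

**Remark 4.3.** The constant $\pi$ is a product of two factors. The factor $\pi/4$ is the squared mean modulus of a complex Gaussian. The factor $4$ is the maximum over $t>0$ of $te^{1-t}\cdot et$. Here $(te^{1-t})^s$ is, to exponential order, the fraction of indices with $B_{ii}\approx t$. The term $(et)^s$ measures how often two such indices meet a small block. The maximum is at $t=2$, which explains the choice of heavy indices.

## 5. Compositions of random DOC channels with small environments

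The large Schmidt number comes from a sparse set of small blocks. Composing two channels averages over a middle index, and this removes those blocks.

**Theorem 5.1.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $\Phi_1,\Phi_2$ be arbitrarily correlated random DOC channels with environment dimensions $s_1,s_2\ge1$, where $\max(s_1,s_2)\ge2$. Then $\Phi_1\circ\Phi_2$ is entanglement breaking with probability at least $1-d^{-2}$.*

*Proof.* We first record three properties of the triple $(A,B,C)$ of a single array $\xi$. Put $\mu_{ij}=\lambda_{ij}$ if $s\ge2$, and $\mu_{ij}=\min(A_{ij},A_{ji})$ if $s=1$. In both cases $A_{ij},A_{ji}\ge\mu_{ij}$. There is an absolute constant $u>0$ such that, with probability $1-O(d^{-3})$ uniformly in $s$:

- (a) $\max_{i,j}A_{ij}\le12\log d$;
- (b) for every $i$, fewer than $d/4$ indices $j\ne i$ have $\mu_{ij}\le u$;
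- (c) $\|C\|\le d^{3/4}$.

Property (a) follows from (12) and a union bound.

For (b), choose $u\le1/e$ with $3se^s(eu)^{s/2}\le1/100$ for all $s\ge1$, and let $D=\lceil2\log d\rceil$. By Lemma 2.1(1) and Proposition 2.2, any $D$ given indices $j$ all satisfy $\mu_{ij}\le u$ with probability at most $100^{-D}$. Markov's inequality, applied to the number of such $D$-sets, bounds the failure probability of (b) by
$$d\,100^{-D}\binom dD\Big/\binom{\lceil d/4\rceil}D\le d\,(0.08)^D\le d^{-4}.$$

For (c), we use the moment formula and the permutation inequality of [NP24, Lemmas A.12 and A.8(2)]. In our normalization they give $\mathbb E\operatorname{Tr}C^{\ell}=O_\ell(d^{\ell/2+1})$ for even $\ell$, uniformly in $s$. Markov's inequality with $\ell=16$ proves (c).

Now let $(A,B,C)$ and $(A',B',C')$ be the triples of $d\Phi_1$ and $d\Phi_2$, and assume that both satisfy (a)–(c). The rest of the proof is deterministic. By [NP24, Section 6], the triple $(\mathcal A,\mathcal B,\mathcal C)$ of their composition is given by
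$$\mathcal A=AA',\qquad\mathring{\mathcal B}=\mathring B\odot\mathring B'+\mathring C\odot\overline{\mathring C'},\qquad\mathring{\mathcal C}=\mathring B\odot\mathring C'+\mathring C\odot\overline{\mathring B'},$$
where $\odot$ is the entrywise product.

For $i\ne j$ put $\alpha_{ij}=(A_{ij}-\lambda_{ij})(A'_{ji}-\lambda'_{ij})\ge0$. Since $Q_{ij}-\lambda_{ij}I_2$ is singular, and likewise for the primed triple, we have $\alpha_{ij}\alpha_{ji}=|C_{ij}C'_{ij}|^2$. Since one environment has dimension at least $2$, we also have
$$A_{ij}A'_{ji}-\alpha_{ij}\ge\max(\lambda_{ij}A'_{ji},\,A_{ij}\lambda'_{ij})\ge\mu_{ij}\mu'_{ij}.$$
Property (b) now gives, for all $i,j$,
$$\mathcal A_{ij}\ge\frac{u^2d}3,\qquad\mathcal A_{ii}-\sum_{l\ne i}\alpha_{il}\ge\frac{u^2d}3. \tag{9}$$

By Schur's inequality $\|B\odot X\|\le\max_iB_{ii}\|X\|$, together with (a) and (c), we have $N:=\|\mathring{\mathcal C}\|=O(d^{3/4}\log d)$. Apply Lemma 3.1 with $k=1$ to each of the following positive semidefinite matrices:

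- for every $i<j$, the matrix supported on $\{i,j\}$ with diagonal entries $\alpha_{ij},\alpha_{ji}$ and $(i,j)$ entry $C_{ij}\overline{C'_{ij}}$;
- the matrix $B\odot B'$;
- the matrix $NI_d+\mathring{\mathcal C}$.

Partially transpose the last of the resulting separable matrices, and add them all. The sum is separable and has the same off-diagonal entries as $J_{\mathcal A,\mathcal B,\mathcal C}$. Its diagonal entry at $|ii\rangle$ is at most $\sum_{l\ne i}\alpha_{il}+N+O(\log^2d)$. Its diagonal entry at $|ij\rangle$, for $i\ne j$, is at most $N+O(\log^2d)$.

By (9), subtracting this sum from $J_{\mathcal A,\mathcal B,\mathcal C}$ leaves a nonnegative diagonal matrix, which is separable. ∎

Theorem B follows by the Borel–Cantelli lemma.

**Remark 5.2.** If $s_1=s_2=1$, all the eigenvalues $\lambda_{ij}$ and $\lambda'_{ij}$ vanish, and the second inequality in (9) is lost. We do not know whether the conclusion then holds for every joint distribution.

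## Appendix A. Proofs of the technical results

### A.1. Gaussian blocks

We use the Stirling bounds $e^{s-1}/\sqrt s\le s^s/s!\le e^s$. We also use that a Gamma variable $G_a$ of integer shape $a\ge0$ and rate $1$ satisfies
$$e^{-x}\frac{x^a}{a!}\le\mathbb P(G_a\le x)\le\frac{x^a}{a!}, \tag{10}$$
where $G_0=0$. The variable $s\|\gamma\|^2$ has the law of $G_s$.

*Proof of Lemma 2.1.* (1) In the DUC case, $\lambda=\min(\|\gamma\|^2,\|\gamma'\|^2)$, and (10) gives the bound $2(eu)^s$.

In the DOC case, $s$ times the block is a complex Wishart matrix. For $s\ge2$, its eigenvalues $x>y>0$ have joint density [Jam64]
$$\frac{(x-y)^2(xy)^{s-2}e^{-x-y}}{(s-1)!\,(s-2)!}.$$
Bound $(x-y)^2e^{-y}$ by $x^2$, and integrate over $x>0$ and $y\le su$. This gives
$$\mathbb P(\lambda\le u)\le s\frac{s^s}{s!}u^{s-1}\le3s(eu)^{s-1}.$$

(2) Markov's inequality gives $\mathbb P(\|\gamma'\|\le2)\ge3/4$. In the DUC case, require in addition that $\|\gamma\|^2\le u$, and use (10) and $3/(4e)\ge1/4$.

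In the DOC case, $\lambda$ is at most the squared distance from $\gamma$ to the line $\mathbb C\gamma'$. Given $\gamma'$, this squared distance has the law of $G_{s-1}/s$. The component of $\gamma$ along that line is independent of it, and has norm at most $1$ with probability at least $1/2$. The probability in question is therefore at least
$$\frac38e^{-su}\frac{(su)^{s-1}}{(s-1)!}\ge\frac3{8\sqrt s}e^{-su}(eu)^{s-1}.$$

(3) Using $\binom{2s}s\le4^s/\sqrt{\pi s}$, we get
$$\mathbb E\|\gamma\|^{2s}=\frac12\binom{2s}s\frac{s!}{s^s}\le(4/e)^s.$$
Jensen's inequality gives the first claim, since $r-1\le s$. The density of $\|\gamma\|^2$ is $s^st^{s-1}e^{-st}/(s-1)!$. Its integral over $[2,2+1/s]$ is at least $\frac{s^s}{s!}2^{s-1}e^{-2s-1}$, which gives the second claim.

(4) Put $\varrho=\langle v,\gamma\rangle/\|\gamma\|$. Then
$$\mathbb E|\varrho|^{2\ell}=\frac{\ell!}{s(s+1)\cdots(s+\ell-1)}\le\frac{\ell!}{s^\ell},$$
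so $\mathbb Ee^{s|\varrho|^2/2}\le2$. The claim follows from $\omega(\varrho)\le\frac\pi4e^{|\varrho|^2/2}$ and $r-1\le s$. ∎

### A.2. Haar isometries

Let $v$ be a uniform unit vector in $\mathbb C^N$, and let $\Pi$ be a projection of rank $a$. The moments of $N\|\Pi v\|^2$ are at most those of $G_a$. Hence
$$\mathbb E\exp\big(tN\|\Pi v\|^2\big)\le(1-t)^{-a}\qquad(0\le t<1). \tag{11}$$
Taking $a=s$ and $t=1/(2s)$, and arguing in the same way for $G_s$, we obtain
$$\mathbb P(\|\xi_{ij}\|^2\ge x)\le2e^{-x/2},\qquad\mathbb P(\|\gamma\|^2\ge x)\le2e^{-x/2}. \tag{12}$$

*Proof of Proposition 2.2.* For $a+b\le N$, an $a\times b$ block $X$ of a Haar unitary matrix of size $N$ has density
$$\pi^{-ab}\prod_{j=1}^b\frac{(N-j)!}{(N-a-j)!}\ \det(I_b-X^*X)^{N-a-b}$$
on $\{\|X\|<1\}$; see [For06]. This is at most $(N/\pi)^{ab}e^{-(N-a-b)\|X\|_2^2}$. The latter equals $(1-\frac{a+b}N)^{-ab}$ times the density of independent Gaussian entries of variance $1/(N-a-b)$.

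Take $N=sd$, $a=s\ell$ and $b=\ell$. Then $(a+b)/N\le2\ell/d\le1/2$, so the factor is at most $\exp(4s\ell^3/d)$. ∎

*Proof of Proposition 2.3.* Let $\Pi$ be the restriction to the first $n$ blocks of $\mathbb C^d\otimes\mathbb C^s$. Write $V_{\le j}$ for the first $j$ columns of $V$, and put $\theta=40n/d\le1/2$. Apply (11) with $t=1/2$ on a $1/2$-net of the unit sphere of $\mathbb C^n$. This gives
$$\mathbb P(\|\Pi V_{\le n}\|^2>\theta)\le25^n2^{sn}e^{-5sn}\le e^{-n}. \tag{13}$$

Generate $V$ by the Gram–Schmidt procedure. Its $j$-th column is $X_j/\|X_j\|$, where, given the past, $X_j$ is Gaussian with covariance $s^{-1}(I-V_{\le j-1}V_{\le j-1}^*)$. For $j\le n$, define
$$(Y_{ij})_{i\le n}=(1-\theta)^{-1/2}\,\Pi X_j.$$
Then $Y$ is a column rescaling of $(\xi_{ij})_{i,j\le n}$. We now describe how to sample its $j$-th column using the fresh variables $(\gamma_{ij},\beta_{ij})_{i\le n}$.

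Suppose that $\|\Pi V_{\le j-1}\|^2\le\theta$. The conditional covariance of the column is then $s^{-1}(I+H)$ with $0\le H\le2\theta I$. First sample a Gaussian vector $(y_{ij})_{i\le n}$ with covariance $H/s$. Given this vector, the $Y_{ij}$ must be independent, with the laws of $\gamma+y_{ij}$.

If $\|y_{ij}\|\le\delta/5$, then for $\|x\|\le2$,
$$e^{-s\|x-y_{ij}\|^2}\ge e^{-\delta s}e^{-s\|x\|^2}.$$
So the law of $\gamma+y_{ij}$ dominates the measure $\mathbb P(\gamma_{ij}\in\cdot\ ,\ (i,j)\text{ visible})$. Set $Y_{ij}=\gamma_{ij}$ when $(i,j)$ is visible. Otherwise sample $Y_{ij}$ from the normalized difference of the two measures.

If either norm condition fails, declare failure and sample from the required law using independent randomness. In all cases, complete $X_j$ from its conditional law given $\Pi X_j$. Each $X_j$ has the correct law given the past, so $V$ is Haar distributed.

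By (12), each $y_{ij}$ violates its condition with probability at most $2e^{-\delta^2/(100\theta)}\le2d^{-25}$. Also $\mathbb E\sum_{i,j}\|Y_{ij}\|^2\le2n^2$, so this sum exceeds $d^6$ with probability at most $2d^{-4}$. Together with (13), these bounds prove the proposition. ∎

### A.3. Sampling matrices of low rank

Let $\mathcal K$ be the set of $m\times m$ matrices $(\langle u_i,v_j\rangle)$, where the vectors $u_i,v_j$ lie in the unit ball of a complex Hilbert space. We first prove a sampling estimate on $\mathcal K$. Related estimates for scalar samples appear in [FS11]. The proof uses Grothendieck's inequality as in [SS05], Maurey's empirical method, and a decomposition into scales of the kind used in [HR16].

**Lemma A.1.** *There is an absolute constant $K'$ with the following property. Assume (5), $m\ge2$ and $0<\tau\le1/10$. With probability at least $1-e^{-m}$, every $M\in\mathcal K$ satisfies*
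$$\mathcal E(M)\ge(1-7\tau)\|\mathring M\|_2^2-K'\frac{m\log^2m}{\tau^3p}.$$

*Proof.* *Nets.* The complex Grothendieck inequality [Pis12] implies that $\mathcal K$ lies in the convex hull of the matrices $\frac32ab^{\top}$ with $\|a\|_\infty,\|b\|_\infty\le1$. Hence $\mathcal K$ also lies in the convex hull of the matrices $\frac32ab^\top$ with $a,b\in\{\pm1\pm\mathrm i\}^m$. There are at most $16^m$ of these, and their entries have modulus $3$.

Let $0<\alpha\le1$. Given $M\in\mathcal K$, average $O(\alpha^{-2}\log m)$ independent samples from such a convex combination. By Hoeffding's inequality, with positive probability the average $M'$ satisfies $\max_f\|M_f-M'_f\|\le\alpha$. The possible averages form a deterministic set $\mathcal N_\alpha$ with
$$\log|\mathcal N_\alpha|=O(\alpha^{-2}m\log m).$$

*Scales.* Let $L=\lceil\log_2m\rceil$. For $M\in\mathcal K$ and $0\le\ell\le L$, choose an approximation $M^{(\ell)}\in\mathcal N_{\tau2^{-\ell}}$. Let $F_\ell$ be the set of pairs $f$ for which $\ell$ is the first index with $\|M^{(\ell)}_f\|\ge2^{-\ell}$. For $f\in F_\ell$,
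$$\|M_f-M_f^{(\ell)}\|\le\tau\|M_f^{(\ell)}\|,\qquad\|M_f^{(\ell)}\|\le3\cdot2^{-\ell}. \tag{14}$$
The second bound uses the minimality of $\ell$, or $\|M_f\|\le\sqrt2$ when $\ell=0$. A pair in none of the sets $F_\ell$ has $\|M_f\|\le2/m$. Such pairs contribute at most $2$ to $\|\mathring M\|_2^2$.

For $f\in F_\ell$ put
$$h_f=\Big(|\langle z_f,M_f^{(\ell)}\rangle|-\tau\|M_f^{(\ell)}\|\Big)_+^2.$$
By (14), we have $h_f\le|\langle z_f,M_f\rangle|^2$ and $0\le h_f\le9\cdot4^{-\ell}$. Moreover,
$$h_f\ge|\langle z_f,M_f^{(\ell)}\rangle|^2-2\tau\|z_f\|^2\|M_f^{(\ell)}\|^2.$$
By (5), it follows that $\mathbb Eh_f\ge\frac p2(1-4\tau)\|M^{(\ell)}_f\|^2$.

*Concentration.* If $Z$ is a sum of independent variables with values in $[0,b]$, then
$$\mathbb P\big(Z\le(1-\tau)\mathbb EZ-bx/\tau\big)\le e^{-x}.$$
This follows from $\mathbb Ee^{-\tau Z/b}\le\exp(-(1-e^{-\tau})\mathbb EZ/b)$.

The sum $\sum_{f\in F_\ell}h_f$ depends on $M$ only through $(M^{(0)},\dots,M^{(\ell)})$. The logarithm of the number of such tuples is $O(\tau^{-2}4^\ell m\log m)$. Take $x$ to be this logarithm plus $2m$, and take a union bound over the tuples and over $\ell$. With probability at least $1-(L+1)e^{-2m}\ge1-e^{-m}$, all $M$ and $\ell$ satisfy
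$$\sum_{f\in F_\ell}h_f\ge\frac p2(1-\tau)(1-4\tau)\sum_{f\in F_\ell}\|M_f^{(\ell)}\|^2-O(\tau^{-3}m\log m).$$
By (14), $\|M_f^{(\ell)}\|\ge\|M_f\|/(1+\tau)$. Sum over $\ell$ and use $(1-\tau)(1-4\tau)(1+\tau)^{-2}\ge1-7\tau$ to conclude. ∎

It remains to find, inside an arbitrary matrix of low rank, a large principal submatrix to which the lemma applies with a small error.

*Proof of Proposition 4.1.* Work on the event of Lemma A.1, and let $\operatorname{rank}M\le k$. For $T\subset[m]$, let $M_T$ be $M$ with the rows and columns outside $T$ set to zero. Then $\mathcal E(M_T)\le\mathcal E(M)$, and
$$\Big(\sum_{i\in T}|M_{ii}|\Big)^2\le\|M_T\|_1^2\le k\|M_T\|_2^2. \tag{15}$$

Put $H=\lceil20\log_2m\rceil$ and $R=2H/\tau$. Given $T$, let $P$ be the orthogonal projection onto the range of $M_T^*$. With $(e_i)$ the standard basis,
$$(M_T)_{ij}=\langle M_T^*e_i,Pe_j\rangle,\qquad\sum_i\|M_T^*e_i\|^2=\|M_T\|_2^2,\qquad\sum_i\|Pe_i\|^2\le k.$$
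Obtain $T'$ from $T$ by deleting every $i$ with $\|M_T^*e_i\|^2>R\|M_T\|_2^2/m$ or $\|Pe_i\|^2>Rk/m$. At most $2m/R$ indices are deleted, and
$$M_{T'}\in\frac{R\sqrt k\,\|M_T\|_2}m\,\mathcal K. \tag{16}$$

Start from $T=[m]$ and repeat this operation $H$ times. Every set obtained has at least $(1-\tau)m$ elements.

If each step at least halves the squared Hilbert–Schmidt norm, then the last set satisfies $\|M_T\|_2^2\le m^{-20}\|M\|_2^2$. In this case (6) follows from (15).

Otherwise, some step has $\|M_T\|_2^2\le2\|M_{T'}\|_2^2$. Lemma A.1, rescaled according to (16), gives
$$\mathcal E(M)\ge(1-7\tau)\|M_{T'}\|_2^2-\sum_i|M_{ii}|^2-\frac{2K'R^2k\log^2m}{\tau^3pm}\|M_{T'}\|_2^2.$$
Since $R=O(\tau^{-1}\log m)$, the last coefficient is at most $\tau$ when $K_*$ is a large enough absolute constant. Now (6) follows from (15) applied to $T'$. ∎
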